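# OPTIMAL PRICES FROM OSCILLATING ASYNCHRONOUS GRADIENT ALGORITHMS FOR STRICTLY CONVEX NETWORK FLOW PROBLEMS WITH GAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the totally asynchronous dual gradient algorithm for separable strictly convex programs whose constraint matrix has at most two nonzero entries per column, that is, for networks with gains of either sign. The conjugate costs are assumed finite, and a dual solution, not necessarily unique, is assumed to exist. Stepsizes are found by local halving or, for strongly convex costs, are constants below a bound that does not involve the delays. The iterates need not converge. We prove that from every starting point they are bounded and that the midpoint of their lower and upper limits is an optimal price vector. With constant stepsizes, averaging over M macro-iterations gives constraint violation and dual error O(1/M). Under two conditions on the gains, we also determine exactly the starting points from which the constant stepsize iterates always converge. If some column has three nonzero entries, boundedness fails for suitable quadratic costs, whatever the constant stepsizes.

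**Key words.** networks with gains, total asynchronism, dual gradient methods, nonunique optimal prices, rate of convergence.

## 1. INTRODUCTION

In a totally asynchronous iteration, processors work with outdated data and no bound is placed on the age of these data. The classical convergence results use contraction in a maximum norm (see [2] and [8]) or isotonicity on an order interval containing a single solution (see [3], [5, Chapter 6], and [17]). Rates are available in the contracting case (see [13]). Other results for unbounded delays adapt the stepsize to the delays (see [14]) or select coordinates at random (see [21]). A survey is given in [11].

For strictly convex network flow, asynchronous relaxation converges from every starting point when the optimal prices are unique, one price being fixed, and it may fail otherwise (see [4]). Monotone convergence from suitable starting points is also known with flexible communication (see [12]). When the delays are bounded, an underrelaxed method converges without uniqueness (see [20]), and dual gradient methods with small steps can handle general constraints (see [6]).

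Our point of departure is the theorem of El Baz [10, Theorem 3.2]. It concerns an ordinary network with one destination, nonnegative supplies, and strongly convex costs that are minimal at zero flow. It states that totally asynchronous gradient algorithms converge to the least nonnegative optimal price vector $p^*$ if they start in $[0,p^*]$. From other starting points, both prices and flows can oscillate forever.

We show that the same algorithm still determines a solution. For every starting point and every schedule, the vector

$$\tfrac12\Big(\liminf_{k\to\infty}p(k)+\limsup_{k\to\infty}p(k)\Big),$$

with limits taken componentwise, is optimal (Theorem 3.1). We assume that the costs are strictly convex with finite conjugates and that the dual problem is solvable. The supplies are arbitrary, and strong convexity is unnecessary if steps are found by halving. The arcs may have gains of either sign, so the gradient mapping need be neither isotone nor contracting.

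For strongly convex costs and constant stepsizes we obtain a rate of optimal order (Theorem 3.2). Theorem 3.3 concerns convergence of the iterates themselves. It contains the theorem of [10] and, in the setting of that paper, gives a necessary and sufficient condition on the starting point. Its sufficiency part for positive gains is the classical order interval result.

The proofs treat the two extreme corners of a box as the prices of a doubled network. Doubling is an old device. It appears in enclosure methods (see [1]), in the analysis of message passing (see [19]), and for inequalities in two variables, where averaging the two copies recovers a solution (see [15]). What we add is an estimate of the gradient at the center of a box in terms of the outward motion that is possible on its faces, and the application of this estimate to iterations that do not converge.

Section 2 introduces the problem and proves two results on boxes. Section 3 analyses the algorithms. Section 4 gives examples and negative results, and Section 5 concludes.

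## 2. THE CLASS OF NETWORK FLOW PROBLEMS WITH GAINS

Let $N=\{1,\dots,n\}$ be a set of nodes, $A$ a finite set of arcs, and $b\in\mathbb R^n$. Let $E=(a_{ie})$ be a real $N\times A$ matrix with no zero row or column. The problem is

$$\min\sum_{e\in A}c_e(f_e)\quad\text{subject to}\quad Ef=b. \tag{1}$$

With $c_e^*$ denoting the conjugate of $c_e$, the dual problem is to minimize over $\mathbb R^n$

$$q(p)=\sum_{e\in A}c_e^*\big((E^Tp)_e\big)-b\cdot p. \tag{2}$$

Throughout Sections 2 and 3 we assume:

**(A1)** each $c_e:\mathbb R\to(-\infty,+\infty]$ is lower semicontinuous and strictly convex on its domain, and $c_e^*$ is real valued;

**(A2)** the set $P^*$ of minimizers of $q$ is nonempty;

**(A3)** each column of $E$ has at most two nonzero entries.

By (A1), $c_e^*$ has a continuous nondecreasing derivative $g_e$ (see [18, Theorem 26.3]). Put $f_e(p)=g_e((E^Tp)_e)$. Then $\nabla q(p)=Ef(p)-b$, and for $p\in P^*$ the vector $f(p)$ is the unique solution $f^*$ of (1). We write $\partial_iq$ for $\partial q/\partial p_i$.

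The next assumption expresses strong convexity of the costs. It is needed only for constant stepsizes.

**(A4)** Each $g_e$ is Lipschitz continuous with constant $\beta_e>0$.

The *ends* of an arc $e$ are the nodes $i$ with $a_{ie}\ne0$. An arc with two ends, traversed from $i$ to $j$, has *gain* $-a_{je}/a_{ie}$. The sign of the gain does not depend on the direction. The gain of a cycle is the product of the gains along it. Two arcs with the same two ends are *parallel*.

The problem of [10] is obtained by deleting the row of the destination from an incidence matrix. All gains are then 1, and the arcs at the destination have a single end.

A *box* is a set $B=[l,u]=\{x:l\le x\le u\}$ with $l\le u$. Its center is $z=(u+l)/2$ and its radius vector is $r=(u-l)/2$. Its upper and lower $i$-faces are given by $x_i=u_i$ and $x_i=l_i$. We write $B[\eta]$ for the box enlarged by $\eta$ on every side. We call $B$ *trapping* if, for every $i$, we have $\partial_iq\ge0$ on the upper $i$-face and $\partial_iq\le0$ on the lower $i$-face.

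Let $\bar E=(\bar a_{ie})$ be obtained from $E$ by taking absolute values and then negating one entry in each column that has two. Put $t=E^Tz$ and $\delta=\bar E^Tr$, and define

$$Q(u,l)=\sum_{e\in A}\big[c_e^*(t_e+\delta_e)+c_e^*(t_e-\delta_e)\big]-b\cdot(u+l). \tag{3}$$

This formula defines a convex differentiable function on $\mathbb R^{2n}$.

For an end $i$ of $e$, let $s_{ie}=\bar a_{ie}/a_{ie}\in\{-1,1\}$. If $e$ has a second end $j$, then

$$\begin{aligned}
t_e+s_{ie}\delta_e&=a_{ie}u_i+a_{je}z_j-\operatorname{sgn}(a_{ie})|a_{je}|r_j,\\
t_e-s_{ie}\delta_e&=a_{ie}l_i+a_{je}z_j+\operatorname{sgn}(a_{ie})|a_{je}|r_j.
\end{aligned} \tag{4}$$

If $e$ has one end, the terms in $j$ are absent. Hence the derivatives $U_i=\partial Q/\partial u_i$ and $L_i=\partial Q/\partial l_i$ are

$$U_i=\sum_e a_{ie}\,g_e(t_e+s_{ie}\delta_e)-b_i,\qquad L_i=\sum_e a_{ie}\,g_e(t_e-s_{ie}\delta_e)-b_i, \tag{5}$$

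where the sums run over the arcs with end $i$.

The first line of (4) is the least value of $(E^Tx)_e$ on the upper $i$-face if $a_{ie}>0$, and the greatest if $a_{ie}<0$. The opposite holds for the second line and the lower face. Since $g_e$ is nondecreasing,

$$\partial_iq\ge U_i\ \text{ on the upper $i$-face},\qquad \partial_iq\le L_i\ \text{ on the lower $i$-face}. \tag{6}$$

On a given face, the extremal choice of $x_j\in\{l_j,u_j\}$ depends only on the sign of the gain of $e$. Thus both bounds in (6) are attained at vertices of $B$ if parallel arcs have gains of the same sign.

Writing $x^+=\max(x,0)$, we define

$$\varepsilon(B)=\sum_{i\in N}\big(U_i^++(-L_i)^+\big).$$

We call $B$ *stationary* if $\varepsilon(B)=0$. In particular, $\{p^*\}$ is a stationary box for each $p^*\in P^*$.

**THEOREM 2.1.** Let (A1)–(A3) hold. There is a constant $K_1$, depending only on $E$, such that the center $z$ of every box $B$ satisfies

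$$\|\nabla q(z)\|_1\le K_1\,\varepsilon(B). \tag{7}$$

If $B$ is stationary, then $z\in P^*$, $U=L=0$, and each $g_e$ is constant on $[t_e-|\delta_e|,\,t_e+|\delta_e|]$. If the entries of $E$ belong to $\{0,1,-1\}$, one can take $K_1=2n+1$.

*Proof.* Let $v_e=g_e(t_e+\delta_e)-g_e(t_e-\delta_e)$. By (5), $U-L=\bar Ev$, so $\|(\bar Ev)^+\|_1\le\varepsilon(B)$. Put $\sigma_e=\operatorname{sgn}\delta_e\in\{0,1,-1\}$. Since $g_e$ is nondecreasing, $v$ belongs to the closed cone

$$V_\sigma=\{w\in\mathbb R^A:\ \sigma_ew_e=|w_e|\text{ for all }e\}.$$

Every nonzero $w\in V_\sigma$ satisfies $r\cdot\bar Ew=\delta\cdot w>0$. As $r\ge0$, this gives $(\bar Ew)^+\ne0$. By compactness and homogeneity, $\|w\|_1\le\kappa\|(\bar Ew)^+\|_1$ on $V_\sigma$, for a constant $\kappa$ determined by $\bar E$ and $\sigma$. There are finitely many sign vectors, so one $\kappa$ serves for all boxes and all costs. Therefore

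$$\|v\|_1\le\kappa\,\varepsilon(B). \tag{8}$$

The number $g_e(t_e)$ lies between $g_e(t_e-\delta_e)$ and $g_e(t_e+\delta_e)$. Consequently

$$L_i-\sum_e|a_{ie}v_e|\ \le\ \partial_iq(z)\ \le\ U_i+\sum_e|a_{ie}v_e|.$$

This proves (7) with $K_1=1+\kappa\max_e\sum_i|a_{ie}|$. If $\varepsilon(B)=0$, then $v=0$ by (8). Each $g_e$ is then constant on the stated interval, and $U=L=\nabla q(z)=0$.

Suppose finally that the entries of $E$ belong to $\{0,1,-1\}$. Attach the arcs with one end to an extra node $0$, and put $r_0=0$. Then $\bar E$ is an incidence matrix with the row of node $0$ deleted, and $v$ is a flow along which $r$ strictly decreases. This flow has no cycle and does not leave node $0$. It decomposes into path flows of total value $\|(\bar Ev)^+\|_1$, each using at most $n$ arcs. Hence one can take $\kappa=n$.

Q.E.D.

We shall use Hoffman's theorem [16] in the following form. For each matrix $\Lambda$ there is a constant $K$ such that, whenever the system $\Lambda\omega\le d$ is consistent, it has a solution with $\|\omega\|_\infty\le K\|(-d)^+\|_\infty$.

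**THEOREM 2.2.** Let (A1)–(A3) hold. There is a constant $K_2$, depending only on $E$, such that for every stationary box $B$ and every $\eta\ge0$ there is a trapping box $B'$ with

$$B[\eta]\subset B'\subset B[K_2\eta].$$

If the entries of $E$ belong to $\{0,1,-1\}$, one can take $K_2=1$.

*Proof.* Write $y=(u,l)$, and denote the $2|A|$ linear forms $t_e\pm\delta_e$ on $\mathbb R^{2n}$ by $\lambda_h$. By Theorem 2.1, $\nabla Q(y)=0$. Subtracting from each term of (3) its tangent at $y$, we obtain

$$Q(y+w)-Q(y)=\sum_h\psi_h(\lambda_hw),$$

where each $\psi_h$ is convex and nonnegative, with $\psi_h(0)=0$. Let

$$W=\{(w',w'')\in\mathbb R^{2n}:\ w_i'\ge\eta,\ w_i''\le-\eta\text{ for all }i\}.$$

Given $w\in W$, consider the following system in $\omega$:

$$\omega\in W,\qquad \min(0,\lambda_hw)\le\lambda_h\omega\le\max(0,\lambda_hw)\quad\text{for all }h.$$

Its matrix depends only on $E$. It is satisfied by $w$, and the zero vector violates each inequality by at most $\eta$. By Hoffman's theorem it has a solution with $\|\omega\|_\infty\le K_2\eta$. Since $\lambda_h\omega$ lies between $0$ and $\lambda_hw$, we have $Q(y+\omega)\le Q(y+w)$.

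By compactness, $Q$ therefore attains its minimum over $y+W$ within distance $K_2\eta$ of $y$. The minimizer defines a box $B'$ with the required inclusions. Increasing an upper endpoint or decreasing a lower endpoint does not leave $y+W$, so $U\ge0\ge L$ at $B'$. By (6), $B'$ is trapping.

If the entries of $E$ belong to $\{0,1,-1\}$, passing from $B$ to $B[\eta]$ changes neither $t_e$ nor $\delta_e$ on arcs with two ends. An arc with one end can only increase $U_i$ and decrease $L_i$. Thus $B[\eta]$ is itself trapping.

Q.E.D.

## 3. ASYNCHRONOUS GRADIENT ALGORITHMS

Fix numbers $\gamma_i>0$. The gradient mapping $F$ has components

$$F_i(x)=x_i-\gamma_i(x)\,\partial_iq(x), \tag{9}$$

where the stepsize follows one of two rules.

*Constant stepsizes.* Assumption (A4) holds and $\gamma_i(x)=\gamma_i\le1/\alpha_i$, where $\alpha_i=\sum_e\beta_ea_{ie}^2$. This includes the stepsize $1/\alpha$ of [10], where $\alpha$ is the common Lipschitz constant multiplied by the largest degree.

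*Halving.* If $\partial_iq(x)=0$, then $F_i(x)=x_i$. Otherwise $\gamma_i(x)$ is the first of $\gamma_i,\gamma_i/2,\gamma_i/4,\dots$ for which replacing $x_i$ by (9) leaves $\partial_iq$ nonzero and of the same sign. The search terminates by continuity, and (A4) is not required.

Both rules have the following properties.

**(F1)** If $s\ge x_i$ and $\partial_iq\ge0$ at the point obtained by replacing $x_i$ with $s$, then $F_i(x)\le s$. The same holds with all three inequalities reversed.

**(F2)** On a compact set where $\partial_iq$ does not vanish, $|F_i(x)-x_i|$ has a positive lower bound.

To verify (F1), it suffices to note that a nonzero $\partial_iq$ keeps its strict sign along the move, except possibly at the endpoint. For constant stepsizes this holds because $\partial_iq$ is $\alpha_i$-Lipschitz in $x_i$. For halving it holds because $\partial_iq$ is nondecreasing in $x_i$.

Property (F2) is immediate for constant stepsizes. For halving, uniform continuity gives a length $\sigma>0$ such that all trial moves of length at most $\sigma$ from the compact set are accepted. The accepted move is then either the first trial or longer than $\sigma/2$.

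By (F1), $F$ maps every trapping box into itself. With constant stepsizes, $F_i$ is moreover nondecreasing in $x_i$. Hence (6) gives, for every box $B=[l,u]$,

$$l_i-\gamma_iL_i\le F_i(x)\le u_i-\gamma_iU_i\qquad\text{for all }x\in B. \tag{10}$$

We use the model of [5, Section 6.1] and [10]. An *asynchronous gradient algorithm* is a sequence satisfying

$$p_i(k+1)=\begin{cases}F_i\big(p_1(\tau_1^i(k)),\dots,p_n(\tau_n^i(k))\big),&k\in T^i,\\ p_i(k),&k\notin T^i.\end{cases} \tag{11}$$

Here each $T^i\subset\{0,1,\dots\}$ is infinite, $0\le\tau_j^i(k)\le k$, and $\tau_j^i(k)\to\infty$ as $k\to\infty$ in $T^i$. Data may be used out of order, and a processor may read an old value of its own price.

We measure progress in macro-iterations, a notion that goes back to Miellou (see [11]). Let $0=k_0<k_1<\cdots$ be any integers such that every $T^i$ meets every interval $[k_m,k_{m+1})$, and $\tau_j^i(k)\ge k_m$ whenever $k\in T^i$ and $k\ge k_{m+1}$. Every schedule admits such a sequence.

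Let $H(m,M)$ be the smallest box containing $p(k)$ for $k_m\le k\le k_M$. If $k\ge k_{m+2}$, the last update of $p_i$ before time $k$ occurs no earlier than $k_{m+1}$. Thus

$$p_i(k)\in F_i\big(H(m,M)\big)\qquad\text{for }k_{m+2}\le k\le k_M. \tag{12}$$

**THEOREM 3.1.** Let (A1)–(A3) hold. For either stepsize rule, every starting point, and every asynchronous gradient algorithm, the following statements hold.

(i) For all $k$ and all $p^*\in P^*$, we have $\|p(k)-p^*\|_\infty\le K_2\|p(0)-p^*\|_\infty$.

(ii) Let $l^*=\liminf p(k)$ and $u^*=\limsup p(k)$. The box $B^*=[l^*,u^*]$ is stationary, and

$$z^*=\tfrac12(l^*+u^*)\in P^*.$$

If all gains are positive, then $l^*$ and $u^*$ also belong to $P^*$.

(iii) The endpoints of $H(m,M)$ converge to those of $B^*$ as $m\to\infty$ and $M-m\to\infty$.

*Proof.* A trapping box containing $p(0)$ contains all the iterates, by induction on (11). Applying Theorem 2.2 to $\{p^*\}$ gives (i).

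Similarly, a trapping box containing $H(m,m+1)$ contains all later iterates, since later updates read no data older than $k_m$. By Theorem 2.2, every stationary box $C$ therefore satisfies

$$H(m,m+1)\subset C[\eta]\quad\Longrightarrow\quad B^*\subset C[K_2\eta]. \tag{13}$$

We next show that, if a box $C=[l,u]$ has $U_i>0$, there is an $\eta>0$ such that

$$F_i(x)\le u_i-\eta\qquad\text{for all }x\in C[\eta]. \tag{14}$$

By (6) and continuity, there is a $\rho>0$ such that $\partial_iq>0$ on the compact set $X=\{x\in C[\rho]:x_i\ge u_i-\rho\}$. By (F2), $F_i(x)\le x_i-\sigma$ on $X$ for some $\sigma>0$. Take $\eta=\min(\rho,\sigma/2)$ and $x\in C[\eta]$. If $x\in X$, then $F_i(x)\le u_i+\eta-\sigma\le u_i-\eta$. Otherwise $x_i<u_i-\rho$, and (F1) with $s=u_i-\rho$ gives $F_i(x)\le u_i-\rho$. This proves (14).

Now take any sequences with $m_\nu\to\infty$ and $M_\nu-m_\nu\to\infty$. By (i) and a diagonal argument, we can pass to a subsequence along which $H(m_\nu,M_\nu)$ converges to a box $H$ and, for each fixed $j\ge0$,

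$$H(m_\nu+j,\,m_\nu+j+1)\longrightarrow C_j=[l^j,u^j].$$

Define $C=[l,u]$ by $l=\liminf_j l^j$ and $u=\limsup_j u^j$. Every $C_j$ is contained in $H$, so

$$C\subset H\subset B^*. \tag{15}$$

We claim that $C$ is stationary. Suppose that $U_i>0$ at $C$, and choose $\eta$ as in (14). For every sufficiently large $j$, the boxes $C_j,C_{j+1},C_{j+2}$ lie in $C[\eta/2]$. For such a $j$ and all large $\nu$, we then have $H(m_\nu+j,m_\nu+j+3)\subset C[\eta]$. By (12) and (14),

$$p_i(k)\le u_i-\eta\qquad\text{for }k_{m_\nu+j+2}\le k\le k_{m_\nu+j+3}.$$

Letting $\nu\to\infty$ gives $u_i^{j+2}\le u_i-\eta$ for all large $j$, contrary to the definition of $u_i$. Hence $U\le0$. The symmetric argument gives $L\ge0$, and the claim follows.

For any $\eta>0$, we can choose first $j$ and then $\nu$ so that $H(m_\nu+j,m_\nu+j+1)\subset C[\eta]$. By (13), $B^*\subset C[K_2\eta]$. As $\eta$ is arbitrary, (15) gives $C=H=B^*$. Since the original sequences were arbitrary, this proves (iii).

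It also proves that $B^*$ is stationary, so $z^*\in P^*$ by Theorem 2.1. If all gains are positive, each column of $\bar E$ equals the corresponding column of $E$ up to sign. Then $(E^Tu^*)_e$ and $(E^Tl^*)_e$ are the two numbers $t_e\pm\delta_e$ associated with $B^*$. Theorem 2.1 gives $f(u^*)=f(l^*)=f(z^*)$, so $u^*$ and $l^*$ are optimal.

Q.E.D.

Part (iii) lets the processors recover a solution without altering the iteration. Each processor reports its *midrange*, the mean of its largest and smallest price over a window of time. Suppose that the windows start later and later and contain a number of macro-iterations tending to infinity. Then the reports converge to $z^*$ and the corresponding flows converge to $f^*$. Different processors may use different windows.

For example, suppose that the delays and the gaps between updates are $o(k)$. One can then choose the $k_m$ with $k_{m+1}/k_m\to1$, and the window $[k/2,k]$ is sufficient.

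**THEOREM 3.2.** Let (A1)–(A4) hold, and consider an asynchronous gradient algorithm with constant stepsizes $\gamma_i\le1/\alpha_i$. Put

$$R=\min_{p^*\in P^*}\|p(0)-p^*\|_\infty,\qquad D=4K_1K_2R\sum_{i\in N}\frac1{\gamma_i}.$$

For $M\ge1$, let $z^m$ be the center of $H(m,M+1)$. Then

$$\sum_{m=0}^{M-1}\|\nabla q(z^m)\|_1\le D. \tag{16}$$

The averages $\bar z=\frac1M\sum_{m<M}z^m$ and $\bar f=\frac1M\sum_{m<M}f(z^m)$ satisfy

$$\|E\bar f-b\|_1\le\frac DM,\qquad q(\bar z)-\min q\le\frac{K_2RD}{M},\qquad \sum_e\frac{(\bar f_e-f_e^*)^2}{\beta_e}\le\frac{K_2RD}{M}. \tag{17}$$

*Proof.* Write $H(m,M+1)=[l^m,u^m]$ and $d^m=u^m-l^m$ for $0\le m\le M+1$. These boxes decrease with $m$. For $m<M$, (10) and (12) give

$$\gamma_iU_i\le u_i^m-u_i^{m+2},\qquad -\gamma_iL_i\le l_i^{m+2}-l_i^m,$$

where $U_i$ and $L_i$ are evaluated at $H(m,M+1)$. Both right-hand sides are nonnegative, so

$$\varepsilon\big(H(m,M+1)\big)\le\sum_i\frac{d_i^m-d_i^{m+2}}{\gamma_i}.$$

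The sum over $m<M$ is at most $\sum_i(d_i^0+d_i^1)/\gamma_i$. Theorem 3.1(i) gives $d_i^m\le2K_2R$, and (16) follows from (7).

The first bound in (17) follows from $\nabla q=Ef-b$. For the other two, let $p^*$ attain $R$. Convexity of $q$ gives

$$q(z^m)-q(p^*)\le\nabla q(z^m)\cdot(z^m-p^*).$$

Since each $g_e$ is nondecreasing and $\beta_e$-Lipschitz, we also have

$$\sum_e\frac{(f_e(z^m)-f_e^*)^2}{\beta_e}\le\big(f(z^m)-f^*\big)\cdot E^T(z^m-p^*)=\nabla q(z^m)\cdot(z^m-p^*).$$

The last expression is at most $K_2R\,\|\nabla q(z^m)\|_1$. Averaging over $m$ and using convexity completes the proof.

Q.E.D.

For the problem and the stepsize of [10], we have $K_2=1$ and $D=4n(2n+1)\alpha R$.

We turn to convergence of the iterates themselves. For the necessity part we use a construction in the spirit of [8]. Let $\Phi(B)$ be the smallest box containing $F(B)$. Suppose that each $F_i$ attains its extreme values on every box at vertices.

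Call $B=[l,u]$ *available* if, for each $i$, both $l_i$ and $u_i$ have already occurred as values of $p_i$. Every processor can then read any vertex of $B$. Two iterations therefore produce the upper and the lower corner of $\Phi(B)$. Reading only these two iterates, the next two produce the corners of $\Phi^2(B)$, and so on. We have shown:

**(S)** If $B$ is available, the algorithm can be continued, with delays at most 2, so that it visits the upper and lower corners of $\Phi^m(B)$ for every $m\ge1$.

**THEOREM 3.3.** Let (A1)–(A3) hold.

(i) Suppose that no cycle has gain $-1$. If $p(0)$ lies in a trapping box containing exactly one optimal vector $p^*$, then every asynchronous gradient algorithm starting at $p(0)$ converges to $p^*$, under either stepsize rule. If $P^*$ is a single point, this applies to every $p(0)$.

(ii) Suppose that (A4) holds, that the stepsizes $\gamma_i\le1/\alpha_i$ are constant, and that parallel arcs have gains of the same sign. If every asynchronous gradient algorithm starting at $p(0)$ converges, then $p(0)$ lies in a trapping box containing exactly one optimal vector.

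*Proof.* (i) The stationary box $B^*$ lies in the given trapping box. It suffices to show that, if its radius vector $r$ is nonzero, then $B^*$ contains more than one optimal vector.

Call an arc *tight* if $\delta_e=0$ at $B^*$. A tight arc having an end $i$ with $r_i>0$ must have a second end $j$, with $|a_{ie}|r_i=|a_{je}|r_j$. Let $S$ be a connected component of the graph formed by the nodes with $r_i>0$ and the tight arcs between them.

The gain of a tight arc from $i$ to $j$ in $S$ has absolute value $r_i/r_j$. Every cycle of this component therefore has gain $\pm1$, and hence gain 1. We can thus choose signs $\sigma_i$, $i\in S$, so that $\sigma_i\sigma_j$ is the sign of the gain on each of its arcs.

Put $w_i=\sigma_ir_i$ on $S$ and $w_i=0$ elsewhere. Then $(E^Tw)_e=0$ on all tight arcs. On every other arc, $g_e$ is constant near $t_e$ by Theorem 2.1. For small $|\theta|$, the vector $z^*+\theta w$ therefore lies in $B^*$ and has the same flow as $z^*$. All these vectors are optimal.

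The last assertion of (i) follows by applying Theorem 2.2 to $\{p^*\}$.

(ii) Under the hypothesis on parallel arcs, the bounds (10) are attained at vertices. Hence (S) applies. Identifying a box with $y=(u,l)$, we have

$$\Phi(y)=y-\Gamma\nabla Q(y),$$

where $\Gamma$ is diagonal, with entry $\gamma_i$ for both $u_i$ and $l_i$.

We first check that $\Phi$ is nonexpansive for the norm $(y\cdot\Gamma^{-1}y)^{1/2}$. Let $\Delta=\nabla Q(y)-\nabla Q(y')$. For a form $\lambda_h=t_e\pm\delta_e$, put $\beta_h=\beta_e$ and $d_h=g_e(\lambda_hy)-g_e(\lambda_hy')$. Each form involves at most two coordinates of $y$. The Cauchy–Schwarz inequality in (5), together with $\gamma_i\alpha_i\le1$, gives

$$\Delta\cdot\Gamma\Delta\le2\sum_h\frac{d_h^2}{\beta_h}\le2\sum_hd_h\,\lambda_h(y-y')=2\Delta\cdot(y-y').$$

Expanding the squared norm of $y-y'-\Gamma\Delta$ proves nonexpansiveness.

Let $B_0=\{p(0)\}$, and let $B_{s+1}$ be the smallest box containing $B_s$ and $\Phi(B_s)$. By induction, each $B_s$ can be made available in finitely many iterations. These boxes increase and lie in every trapping box containing $p(0)$. Such a trapping box exists by Theorem 2.2, so they converge to a box $\hat B$. By continuity, $\Phi(\hat B)\subset\hat B$. Thus $U\ge0\ge L$ at $\hat B$, and $\hat B$ is trapping. By Theorem 3.1 it contains an optimal vector.

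Suppose that it contains two, $x$ and $x'$, with $x_i\ne x_i'$. Both are fixed points of $F$, so both belong to $\Phi^m(\hat B)$ for every $m$. By nonexpansiveness, if $s$ is large enough, the $i$th side of $\Phi^m(B_s)$ has length at least $|x_i-x_i'|/2$ for every $m$. By (S), some algorithm starting at $p(0)$ does not converge, contrary to the hypothesis.

Q.E.D.

To recover [10, Theorem 3.2], note that in its setting $\partial_iq$ is nonincreasing in $p_j$ for $j\ne i$, and $\nabla q(0)=-b\le0=\nabla q(p^*)$. Hence $[0,p^*]$ is trapping. It contains no other optimal vector, since $p^*$ is the least nonnegative one. All gains are 1, so both parts of Theorem 3.3 apply.

## 4. EXAMPLES AND PATHOLOGICAL CASES

### 4.1. Oscillating prices

The first example is of a familiar kind (compare [4] and [20]), and its data satisfy all the assumptions of [10]. Join node 1 to node 2 by an arc of cost $f^2/2$, and node 1 to the destination by an arc of cost $|f|+f^2/2$. Let $b=0$ and $\gamma_i=1/2$. Then $P^*=\{(s,s):|s|\le1\}$, and $F_1(x)=F_2(x)=(x_1+x_2)/2$ on $[0,1]^2$.

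From $p(0)=(1,0)$, suitable delays produce $(\frac12,\frac12)$, $(\frac34,\frac34)$ and $(\frac14,\frac14)$ in turn. From then on each processor can reproduce either $\frac14$ or $\frac34$ from the last two iterates. The algorithm can thus alternate forever between $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Neither point is optimal, but $l^*$, $u^*$ and $z^*$ are.

With negative gains, $l^*$ and $u^*$ need not be optimal. Take

$$q(p)=\tfrac12\big[(p_1+p_2)^2+(p_2+p_3)^2+(p_3+p_1)^2\big]$$

and $\gamma_i=1/2$. The synchronous iteration from $(1,1,1)$ alternates between $\pm(1,1,1)$. Their midpoint is the only optimal vector.

### 4.2. The order of the rate

We use the Huber function, as is done for synchronous gradient descent in [9]. Fix $M$ and $R>0$, and put $\theta=R/(M+2)$. Let $E=(1)$ and $b=0$. Let $c(f)=f^2/2$ for $|f|\le\theta$, and $c(f)=+\infty$ otherwise.

With $\gamma_1=1$, $p(0)=R$ and $k_m=m$, the synchronous iterates satisfy $p(k)=R-k\theta\ge\theta$ for $k\le M+1$. Every price in $H(0,M+1)$ gives constraint violation $R/(M+2)$. The order $1/M$ of the first bound in (17) therefore cannot be improved uniformly over the costs.

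### 4.3. The conditions on the constraint matrix

For quadratic costs, the role of (A3) is suggested by two known results: the criterion of Chazan and Miranker [8], and the link between H-matrices and factorizations with two nonzero entries per column [7]. We give a direct proof of what is needed here.

**THEOREM 4.1.** Let $E$ have no zero row or column, and let $b=0$.

(i) Suppose that a column of $E$ has at least three nonzero entries. Then there are strongly convex quadratic costs such that, for all constant stepsizes $\gamma_i>0$ and almost every $p(0)$, some iteration (11) with delays at most 2 is unbounded.

(ii) Suppose that $E$ satisfies (A3), has rank $n$, and has a cycle of gain $-1$ with at least three arcs. Then there are costs satisfying (A1) and (A4), with $P^*=\{0\}$, such that, for all constant stepsizes $\gamma_i>0$ and almost every $p(0)$, some iteration (11) with delays at most 2 does not converge.

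*Proof.* In both cases we shall have $q(p)=\frac12p\cdot Gp$ with all $G_{ii}>0$. Then $F(p)=Jp$, where $J=I-\operatorname{diag}(\gamma_i)G$, and (S) applies. If $B$ has radius vector $r$, then $\Phi(B)$ has radius vector $|J|r$, with absolute values taken entrywise. For $w\ge0$,

$$(|J|w)_i\ge w_i+\gamma_i\Big[\sum_{j\ne i}|G_{ij}|w_j-G_{ii}w_i\Big]. \tag{18}$$

Outside a finite union of hyperplanes, all components of $Gp(0)$ are nonzero. One synchronous step then makes available a box with strictly positive radius vector. By (S), it suffices to find a nonzero $w\ge0$ with $|J|w\ge\mu w$, where $\mu>1$ in case (i) and $\mu=1$ in case (ii).

(i) Let column $e_0$ have support $S$, with $|S|\ge3$. Take $c_e(f)=f^2/(2\beta_e)$, with $\beta_{e_0}=1$ and $\beta_e=\theta$ for $e\ne e_0$. Then $G=E\operatorname{diag}(\beta_e)E^T$. Put $w_i=1/|a_{ie_0}|$ on $S$ and $w_i=0$ elsewhere.

For $i\in S$, the bracket in (18) tends to $(|S|-2)|a_{ie_0}|>0$ as $\theta\to0$. Fix $\theta>0$ for which all these brackets are positive. For any stepsizes, (18) then gives the required $\mu>1$.

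(ii) Consider the square submatrix formed by the nodes and arcs of the cycle. A vector annihilated by its transpose changes sign on going once around the cycle, so it is zero. The columns of the cycle are therefore independent. Extend them to a set $A_0$ of $n$ independent columns, forming a matrix $E_0$.

Take $c_e(f)=f^2/2$ on $A_0$. Give the other arcs capacity zero, so that $c_e^*=0$ for them. Then $G=E_0E_0^T$ is positive definite and $P^*=\{0\}$.

Let $S$ be the component of $(N,A_0)$ containing the cycle. Since $E_0$ is nonsingular, this component has exactly $|S|$ arcs. It thus consists of the cycle with trees attached, and has neither parallel arcs nor arcs with one end. The gain of the cycle has absolute value 1, so there are $w_i>0$ on $S$ with $|a_{ie}|w_i=|a_{je}|w_j$ on all arcs of the component. Put $w_i=0$ elsewhere. The bracket in (18) vanishes for every $i$, and $|J|w\ge w$.

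Q.E.D.

## 5. CONCLUSIONS

Under (A1)–(A3), totally asynchronous gradient algorithms with either of our stepsize rules remain bounded from every starting point, and the center of their limiting range is optimal. For strongly convex costs and constant stepsizes, averaged midranges give constraint violation and dual error $O(1/M)$. In the setting of [10], Theorem 3.3 describes exactly the starting points from which all schedules converge. Theorem 4.1 shows that boundedness for all costs is impossible for any constraint matrix outside (A3).

Two limitations remain. The iteration needs no information about the delays, but the choice of windows for reading off the solution requires some knowledge of the macro-iterations. Also, the constants $K_1$ and $K_2$ are independent of the costs and the schedule, but we have made them explicit only for matrices with entries in $\{0,1,-1\}$.
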